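# Weak spectral convergence of data-driven Koopman approximations: A sharp dictionary-independent sampling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended dynamic mode decomposition (EDMD) and its generator variant (gEDMD) approximate a linear operator using $N$ dictionary functions and $M$ independent samples. Nonzero weak limits of the computed eigenfunctions are known to be true eigenfunctions if $M\ge M_N$, where $M_N$ depends on the operator and the dictionary. We determine which nondecreasing sequences $M_N$ work for all operators and dictionaries. For nested dictionaries with dense span and elements in $L^p$, $2\le p\le\infty$, almost sure validity is equivalent to
$$\sum_{N}M_N^{-(1-2/p)}<\infty .$$
No condition on the Gram matrix is involved. If the series diverges, we construct an orthonormal dictionary for which, almost surely, *every* pair of a complex number and a normalised observable in the domain is the limit in graph norm of a subsequence of computed eigenpairs. The construction applies to the generator of any nontrivial smooth flow on a closed manifold of dimension at least two with a smooth positive sampling density, and to the Koopman operator of $x\mapsto x/2$.

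## 1 Introduction

Eigenfunctions of Koopman operators and their generators describe conserved quantities, oscillations and slow processes of a dynamical system. They are commonly computed with EDMD [15] or gEDMD [10]. Both methods replace the operator $\mathcal A$ by a least-squares fit $\widehat{\mathcal A}_{NM}$, built from observables $\psi_1,\dots,\psi_N$ and samples $x_1,\dots,x_M$.

Korda and Mezić [11] showed, for bounded Koopman operators, that nonzero weak limits of computed eigenfunctions are true eigenfunctions when first $M\to\infty$ and then $N\to\infty$. Llamazares-Elias, Llamazares-Elias, Latz and Klus [12, Theorem 6.3] extended this *weak spectral convergence* to closed operators and to joint limits with $M\ge M_N$. Their $M_N$ is chosen so that $\widehat{\mathcal A}_{NM}$ is close in norm to the Galerkin projection. Their explicit bound for this contains the condition number of the Gram matrix and the fourth power of the norm of its inverse.

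The sharpest general analyses that we know of also compare the empirical and exact norms on the whole dictionary space, see [8, 16]. Following Cohen, Davenport and Leviatan [4], one ensures this by taking $M\gtrsim K_N\log N$, where $K_N\ge N$ is the supremum of the inverse Christoffel function. For polynomials, $K_N=N^2$ under the uniform measure on an interval, and $K_N=\infty$ under a Gaussian measure. Joint spectral limits are also known in special settings, such as analytic interval maps [1], or $M=N$ along a trajectory, where the limits are eigenmeasures [11].

We ask how far the sample size in [12, Theorem 6.3] can be reduced, and whether it must depend on the dictionary at all. Write $\theta=1-2/p$. The article makes three contributions.

1. **A dictionary-independent condition:** Suppose that the dictionary has dense span, that each of its elements lies in $L^p$, and that $M_N$ is nondecreasing. Then $\sum_NM_N^{-\theta}<\infty$ implies almost sure weak spectral convergence (Theorem 3.2). Thus $N\log^2N$ samples suffice for bounded functions, and $N^{1+\varepsilon}$ suffice for polynomials under a Gaussian measure. In the latter case, comparing the two norms takes exponentially many samples.

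2. **A matching lower bound:** If the series diverges, then for each operator named in the abstract there is such a dictionary for which the computed eigenpairs almost surely accumulate, in norm, at every normalised pair $(\lambda,f)$ (Theorem 4.3). Under the hypotheses of [12, Theorem 6.3], the exact condition is therefore $\sum_NM_N^{-1/2}<\infty$ (Corollary 4.4).

3. **An error bound:** Tested against a fixed $L^p$ function in the dictionary space, all normalised residuals of computed eigenpairs are of size at most $O\big(\sqrt{N/M^\theta}\big)$ in probability (Proposition 3.4).

As in [11, 12], weak spectral convergence identifies nonzero weak limits. It does not assert that they exist or that spectra converge as sets, and there are general obstructions to the latter [5].

Section 2 fixes the setting. Section 3 contains Contributions 1 and 3, and Section 4 contains Contribution 2. The passage to the limit in Theorem 3.2 follows [11, 12]. Lemma 3.1 combines the variance calculation for orthogonal series estimators [3] with the truncation argument from the Marcinkiewicz–Zygmund strong law. Section 4 is a gliding hump construction. Dictionaries that create spurious eigenvalues are familiar from the theory of spectral pollution [2], and a concentrating dictionary is used in [6] to produce unbounded gEDMD eigenvalues. With exact integrals and a complete dictionary, however, the eigenfunctions of a spurious limit tend weakly to zero. Ours converge in norm, which is an effect of sampling.

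## 2 A framework for joint limits of eigenpairs

### 2.1 Notation

Let $\mu$ be a Borel probability measure on $\mathbb X$. We write $\mathcal F=L^2(\mathbb X,\mu)$, with inner product $\langle u,v\rangle=\int u\bar v\,d\mu$ and norm $\|\cdot\|$, and we denote the $L^p(\mu)$ norm by $\|\cdot\|_p$. Throughout, $2\le p\le\infty$ and $\theta=1-2/p\in[0,1]$.

The operator $\mathcal A\colon\mathcal D\subset\mathcal F\to\mathcal F$ is closed. Its domain is a Hilbert space with the graph norm $\|f\|_{\mathcal D}^2=\|f\|^2+\|\mathcal Af\|^2$.

### 2.2 Mathematical framework

**Assumption 1.**

(a) The functions $\psi_1,\psi_2,\dots\in\mathcal D$ are deterministic and linearly independent, and their span is dense in $\mathcal F$.

(b) Each $\psi_n$ belongs to $L^p(\mu)$.

(c) The points $x_1,x_2,\dots$ form one i.i.d. sequence with law $\mu$.

Part (b) requires no bound that is uniform in $n$. Put
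$$\mathcal F_N=\operatorname{span}(\psi_1,\dots,\psi_N),\qquad V_N=\mathcal F_N+\mathcal A\mathcal F_N,\qquad \langle u,v\rangle_M=\frac1M\sum_{m=1}^Mu(x_m)\overline{v(x_m)} .$$
We fix representatives of $\psi_n$ and $\mathcal A\psi_n$. The samples almost surely avoid any given countable family of null sets, so all elements of all $V_N$ have well-defined sample values. We discard such null events without further comment.

The empirical Gram matrix is $[\widehat{\mathbf G}_{NM}]_{ij}=\langle\psi_i,\psi_j\rangle_M$. For $f\in\mathcal F_N$, let $\widehat{\mathcal A}_{NM}f\in\mathcal F_N$ be the least-squares fit to $\mathcal Af$ at $x_1,\dots,x_M$ with the smallest coefficient vector. This is the operator defined through the pseudoinverse in [12]. By the normal equations, each eigenpair $(\lambda,f)$ of $\widehat{\mathcal A}_{NM}$ satisfies
$$\langle(\mathcal A-\lambda)f,\psi_j\rangle_M=0,\qquad j=1,\dots,N. \tag{1}$$
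If $\widehat{\mathbf G}_{NM}$ is invertible, then (1) characterises the eigenpairs, and $\widehat{\mathcal A}_{NM}$ does not depend on the basis of $\mathcal F_N$.

**Definition 2.1.** A *schedule* is a nondecreasing sequence $(M_N)$ of positive integers. A sequence $(\lambda_i,f_i)$ *follows* the schedule if $\|f_i\|_{\mathcal D}=1$ and $(\lambda_i,f_i)$ is an eigenpair of $\widehat{\mathcal A}_{N_iM^{(i)}}$, where $N_i\to\infty$ and $M^{(i)}\ge M_{N_i}$.

The schedule is *reliable* for an operator and a dictionary if the following holds almost surely. Whenever $(\lambda_i,f_i)$ follows the schedule and $f_i\rightharpoonup f\ne0$ weakly in $\mathcal D$, the $\lambda_i$ converge to some $\lambda$, and $\mathcal Af=\lambda f$.

## 3 Weak spectral convergence in the joint limit

To pass to the limit in (1), we can keep the test function fixed. The empirical inner product then has to be accurate uniformly in only one of its arguments. Accordingly, define
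$$Z_{NM}(\phi)=\sup\big\{|\langle h,\phi\rangle_M-\langle h,\phi\rangle| : h\in V_N,\ \|h\|\le1\big\}.$$
By (1), every eigenpair of $\widehat{\mathcal A}_{NM}$ satisfies
$$|\langle(\mathcal A-\lambda)f,\phi\rangle|\le Z_{NM}(\phi)\,\|(\mathcal A-\lambda)f\|,\qquad \phi\in\mathcal F_N. \tag{2}$$

**Lemma 3.1 (Uniform law for a fixed test function).** *Let $V_1\subset V_2\subset\dots\subset\mathcal F$ be any deterministic subspaces with $\dim V_N\le2N$, and let Assumption 1(c) hold. If $\phi\in L^p(\mu)$ and the schedule satisfies $\sum_NM_N^{-\theta}<\infty$, then almost surely*
$$\lim_{N\to\infty}\ \sup_{M\ge M_N}Z_{NM}(\phi)=0 .$$

*Proof.* Consider first a function $\varphi$ with $|\varphi|\le L$. Let $(e_i)$ be an orthonormal basis of $V_N$, and define the centred i.i.d. vectors
$$\boldsymbol\xi_m=\big(e_i(x_m)\overline{\varphi(x_m)}-\langle e_i,\varphi\rangle\big)_i .$$
Then
$$M\,Z_{NM}(\varphi)=\Big|\sum_{m\le M}\boldsymbol\xi_m\Big|,\qquad \mathbb E|\boldsymbol\xi_1|^2\le\sum_i\int|e_i|^2|\varphi|^2d\mu\le2NL^2. \tag{3}$$

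Now normalise $\|\phi\|_p=1$. Convergence of the series forces $\theta>0$ and $M_N\to\infty$. Let $\nu_k$ be the number of indices $N$ with $M_N\le2^k$, and put $V_0=\{0\}$. Exchanging the sums gives
$$\sum_{k\ge1}\nu_k2^{-k\theta}\le\frac1{1-2^{-\theta}}\sum_NM_N^{-\theta}<\infty. \tag{4}$$

Set $\phi_k=\phi\,\mathbf 1_{\{|\phi|\le2^{k/p}\}}$. Then $\|\phi-\phi_k\|\to0$ and $\sum_k2^k\mu(\phi\ne\phi_k)\le2$. By the Borel–Cantelli lemma, almost surely $\phi=\phi_k$ at $x_1,\dots,x_{2^k}$ for all large $k$. Let
$$\Delta_k=\max_{2^{k-1}<M\le2^k}Z_{\nu_kM}(\phi_k).$$
By (3) and Doob's inequality (A.1),
$$\mathbb E\Delta_k^2\le2^{2-2k}\cdot4\cdot2^k\cdot2\nu_k2^{2k/p}=32\,\nu_k2^{-k\theta}.$$
Hence $\Delta_k\to0$ almost surely, by (4).

If $M\ge M_N$ and $2^{k-1}<M\le2^k$, then $N\le\nu_k$. For large $k$, it follows that $Z_{NM}(\phi)\le\Delta_k+\|\phi-\phi_k\|$. Since $M_N\to\infty$, this proves the lemma. ∎

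**Theorem 3.2 (Sufficient sampling condition).** *Under Assumption 1, every schedule with $\sum_NM_N^{-\theta}<\infty$ is reliable.*

*Proof.* We work on the event of probability one on which Lemma 3.1 holds for every $\psi_j$. Let $(\lambda_i,f_i)$ follow the schedule, with $f_i\rightharpoonup f\neq0$ in $\mathcal D$. For each fixed $j$, (2) gives
$$|\langle\mathcal Af_i,\psi_j\rangle-\lambda_i\langle f_i,\psi_j\rangle|\le o(1)\,(1+|\lambda_i|). \tag{5}$$
The two inner products converge to $\langle\mathcal Af,\psi_j\rangle$ and $\langle f,\psi_j\rangle$.

By density, $\langle f,\psi_j\rangle\ne0$ for some $j$. For this $j$, (5) shows first that $(\lambda_i)$ is bounded, and then that it converges to $\lambda=\langle\mathcal Af,\psi_j\rangle/\langle f,\psi_j\rangle$. Taking limits in (5) for every $j$ shows that $(\mathcal A-\lambda)f$ is orthogonal to a dense subspace, so it vanishes. ∎

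**Corollary 3.3 (Compactly embedded domain).** *In the setting of Theorem 3.2, suppose that the embedding $\mathcal D\subset\mathcal F$ is compact. Almost surely, every sequence that follows the schedule and has $\sup_i\|\mathcal Af_i\|/\|f_i\|<\infty$ is relatively compact in $\mathbb C\times\mathcal F$, and all its limit points are eigenpairs of $\mathcal A$.*

*Proof.* The norms $\|f_i\|$ are bounded below. Every subsequence has a further subsequence along which $f_i$ converges weakly in $\mathcal D$, hence in $\mathcal F$. The limit is nonzero, so Theorem 3.2 applies. ∎

**Observation 1 (Stochastic snapshots).** For a stochastic Koopman operator, one usually replaces $\mathcal A\psi_n(x_m)$ by $\psi_n(y_m)$, where $(x_m,y_m)$ are i.i.d. pairs of successive states. Theorem 3.2 still holds if the law of $y_m$ is at most $C\mu$. To see this, apply Lemma 3.1 to the law of the pair and to the spaces spanned by $\psi_n(x)$ and $\psi_n(y)$, $n\le N$. The function $f(y)-\lambda f(x)$ has norm at most $(\sqrt C+|\lambda|)\|f\|$, and its inner product with $\psi_j(x)$ is $\langle(\mathcal A-\lambda)f,\psi_j\rangle$. This gives (5) again.

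The same variance calculation yields a bound for finite $N$ and $M$.

**Proposition 3.4 (Error estimate for eigenpairs).** *Let Assumption 1 hold with $p>2$. Fix $N$, $M$, $\phi\in\mathcal F_N$ and $\eta\in(0,1)$, and put $r=4\eta^{-1}\|\phi\|_p\sqrt{N/M^\theta}$. With probability at least $1-\eta$, all eigenpairs of $\widehat{\mathcal A}_{NM}$ satisfy*
$$|\langle(\mathcal A-\lambda)f,\phi\rangle|\le r\,\|(\mathcal A-\lambda)f\|.$$
*On the same event, whenever $\mathcal A^*u=\overline{\lambda_*}\,u$,*
$$|\lambda-\lambda_*|\,|\langle f,u\rangle|\le\big(\|u-\phi\|+r\big)\,\|(\mathcal A-\lambda)f\|.$$

*Proof.* Normalise $\|\phi\|_p=1$, and let $\varphi=\phi\mathbf 1_{\{|\phi|\le L\}}$ with $L=(2M/\eta)^{1/p}$. Then $\mu(\phi\ne\varphi)\le\eta/(2M)$. Thus $\phi=\varphi$ at all $M$ samples with probability at least $1-\eta/2$, and Hölder's inequality gives $\|\phi-\varphi\|\le M^{-\theta/2}$.

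By (3) and Chebyshev's inequality, $Z_{NM}(\varphi)\le2L\sqrt{N/(\eta M)}$ with probability at least $1-\eta/2$. On both events,
$$Z_{NM}(\phi)\le\big(2\sqrt2\,\eta^{-1}+1\big)\sqrt{N/M^\theta}\le r .$$
The first claim follows from (2). The second follows from $(\lambda_*-\lambda)\langle f,u\rangle=\langle(\mathcal A-\lambda)f,u\rangle$. ∎

**Example 3.5 (Monomials with Gaussian samples).** Let $\mu=\mathcal N(0,1)$ and $\psi_n(x)=x^{n-1}$. Assumption 1 holds for every finite $p$, provided that $\mathcal D$ contains the polynomials. Hence $M_N=\lceil N^{1+\varepsilon}\rceil$ is reliable for every $\varepsilon>0$.

At this sample size, the empirical and exact norms are far apart. Take $h=x^n$ with $n=N-1$, so that $\|h\|^2=(2n-1)!!\ge(n/e)^n$. With probability at least $1-2Me^{-n/(4e)}$, all samples satisfy $x_m^2\le n/(2e)$, and then $\langle h,h\rangle_M\le2^{-n}\|h\|^2$. Uniform equivalence of the two norms on $\mathcal F_N$ therefore requires exponentially many samples. △

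**Example 3.6 (Ulam's method).** Let $\mathcal A$ be the Koopman operator of any map $\Phi$ that preserves Lebesgue measure on $[0,1]$, and use the Haar dictionary. For $N=2^k$, the space $\mathcal F_N$ consists of the step functions on $N$ equal cells. Take $M=RN$ for a fixed integer $R$.

Let $f_N$ be the indicator of the union of the cells that contain none of $\Phi(x_1),\dots,\Phi(x_M)$. Then $\widehat{\mathcal A}_{NM}f_N=0$. The random variable $\langle f_N,1\rangle=\|f_N\|^2$ has mean $(1-1/N)^{RN}$ and, by (A.3), variance at most $R/N$. It therefore tends to $e^{-R}$ almost surely along $N=2^k$.

The normalised $f_N$ thus have nonzero weak limit points, although the isometry $\mathcal A$ has no eigenvalue $0$. No schedule $M_N=RN$ is reliable, even for this standard dictionary. △

## 4 False limits below the threshold

We now show that the series condition is exact. The construction works for both of the following kinds of operator.

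**Assumption 2.** One of the following holds.

(G) $\mathbb X$ is a closed smooth manifold of dimension $d\ge2$, and $\mu$ has a smooth positive density. The operator $\mathcal A$ is the Koopman generator on $\mathcal F$ of a smooth vector field that does not vanish identically.

(K) $\mathbb X=(0,1]$, $\mu$ is Lebesgue measure, and $\mathcal Af(x)=f(x/2)$.

The samples are always as in Assumption 1(c). The idea is to append dictionary functions whose images under $\mathcal A$ have a spike on a small set. One sample in such a set lets a small multiple of the new function cancel a prescribed residual in (1). Divergence of the series makes it likely that some spike is hit.

### 4.1 Building blocks

In case (G), we may multiply the vector field by a positive constant, since this does not affect the conclusion of Theorem 4.3 below. By the flow-box theorem, we may then assume that a chart contains $[-1,4]\times[0,1]\times[0,1]^{d-2}$, with first coordinates $(t,y)$, and that $\mathcal A=\partial_t$ in this chart. We suppress the last factor: sets are understood to be multiplied by $[0,1]^{d-2}$, and functions of $(t,y)$ by its indicator.

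The density of $\mu$ on this box lies between two positive constants. Consider a bounded measurable function on the box that is uniformly Lipschitz in $t$ and vanishes at $t=-1$ and $t=4$. Mollification shows that its extension by zero belongs to $\mathcal D$, with $\mathcal A$ acting as $\partial_t$.

For $\rho\in(0,1]$, let
$$U_\rho=[0,3]\times(0,\rho]\ \text{ in case (G)},\qquad U_\rho=(0,\rho]\ \text{ in case (K)}.$$
Let $\mathcal C$ be the space of $u\in\mathcal D$ such that $u$ and $\mathcal Au$ are bounded, continuous almost everywhere, and zero on some $U_\rho$.

The space $\mathcal C$ is dense in $\mathcal D$. This is clear in case (K). In case (G), the smooth functions are dense in $\mathcal F$ and invariant under the flow, so they form a core [7, Proposition II.1.7]. Choose $\chi_0\in C_c^\infty(-1,4)$ equal to one near $[0,3]$. For smooth $u$, the function $u\,(1-\chi_0(t)\mathbf 1_{(0,\rho]}(y))$ lies in $\mathcal C$ and differs from $u$ by $O(\sqrt\rho)$ in graph norm.

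**Lemma 4.1 (Building blocks).** *Under Assumption 2, there is a constant $C_0$, and for each $\rho\in(0,1]$ there are a box $B\subset U_\rho$ and a number $\beta\in(0,\mu(B)]$, with the following property.*

*Let $l$ range over a finite subset of $\mathbb N$. Let $q_l,a_l\ge0$ and $\lambda_l\in\mathbb C$, with $\sum_lq_l\le\beta$. Let $\kappa>0$ and $\sigma\in\{1,\frac12,\frac13,\dots\}$. Then there are disjoint sets $E_l\subset U_\rho$ with $\mu(E_l)=q_l$, and functions $w,s_l,b_l\in\mathcal C$ that vanish outside $U_\rho$ together with their images under $\mathcal A$, such that:*

*(a) $w=a_l$ on $E_l$, and $\|w\|_p+\|\mathcal Aw\|_p\le C_0\|\sum_la_l\mathbf 1_{E_l}\|_p$.*

*(b) $\mathcal As_l$ takes values in $\{-1,1\}$ on $E_l$ and vanishes elsewhere, and $\|s_l\|_{\mathcal D}^2\le2q_l$.*

*(c) In case (K), $s_l$ vanishes outside a set $E_l'$ of measure at most $q_l$, on which $w$, $\mathcal Aw$ and all $\mathcal As_{l'}$ vanish. In case (G), $|s_l|\le\sigma$, only the $s_l$ depend on $\sigma$, and we put $E_l'=\emptyset$.*

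*(d) There is a set $W$ with $B\subset W\subset U_\rho$ such that all $b_l,\mathcal Ab_l$ vanish outside $W$, while $w,\mathcal Aw$ and all $s_l,\mathcal As_l$ vanish on $W$.*

*(e) The restrictions $b_l|_B$ are real-analytic and linearly independent. Outside a set $T$ with $\mu(T)\le\kappa$, we have $(\mathcal Ab_l-\lambda_lb_l)\overline{b_{l'}}=0$ for all $l,l'$.*

*Proof.* **Case (K).** Take $B=(\rho/4,3\rho/8]$, $\beta=\rho/8$ and $W=\bigcup_{k\ge-1}2^{-k}B$. Choose disjoint intervals $E_l\subset(3\rho/8,\rho/2]$ of length $q_l$. Put $E_l'=\frac12E_l$ and, with $0^0=1$,
$$w=\sum_la_l\mathbf 1_{E_l},\qquad s_l=\mathbf 1_{E_l'},\qquad b_l(x)=\sum_{k=0}^{k_0}\lambda_l^k\,(2^kx)^l\,\mathbf 1_{2^{-k}B}(x).$$
Then $\mathcal As_l=\mathbf 1_{E_l}$ and $\mathcal Aw=\sum_la_l\mathbf 1_{2E_l}$. The sets $\frac12E_l$, $E_l$ and $2E_l$ lie in the disjoint intervals $(3\rho/16,\rho/4]$, $(3\rho/8,\rho/2]$ and $(3\rho/4,\rho]$, none of which meets $W$. This proves (a)–(d).

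The function $\mathcal Ab_l-\lambda_lb_l$ vanishes outside $2B\cup2^{-k_0}B$, and every $b_{l'}$ vanishes on $2B$. Hence (e) holds with $T=2^{-k_0}B$ for large $k_0$.

**Case (G).** Take $B=[1,2]\times(\rho/2,\rho]$ and $W=[0,3]\times(\rho/2,\rho]$. Let $\beta$ be the smaller of $\mu(B)$ and $\mu([1,2]\times(\rho/4,\rho/2])$. Choose disjoint intervals $I_l\subset(\rho/4,\rho/2]$ such that $E_l=[1,2]\times I_l$ has measure $q_l$. For $\gamma\in(0,1]$, let $\chi_\gamma(t)=\max\{0,\,1-\operatorname{dist}(t,[1,2])/\gamma\}$. Put
$$w=\chi_1(t)\sum_la_l\mathbf 1_{I_l}(y),\qquad s_l=\operatorname{dist}(t,\sigma\mathbb Z)\,\mathbf 1_{E_l},\qquad b_l=\chi_\gamma(t)\,e^{\lambda_lt}\,y^l\,\mathbf 1_{(\rho/2,\rho]}(y).$$
The function $s_l$ is Lipschitz in $t$ because $1,2\in\sigma\mathbb Z$. The bounds on the density give (a), and (b)–(d) follow directly from the formulas. Finally, $\mathcal Ab_l=\lambda_lb_l$ outside $T=\{0<\chi_\gamma<1\}\times(\rho/2,\rho]$. This gives (e) for small $\gamma$. ∎

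### 4.2 Extending a finite dictionary

The next proposition slightly perturbs a finite dictionary and then extends it, so that one prescribed pair is likely to be close to a computed eigenpair.

**Proposition 4.2 (One extension step).** *Let Assumption 2 hold, and let the schedule satisfy $\sum_NM_N^{-\theta}=\infty$. Let $\phi_1,\dots,\phi_n\in\mathcal C$ be linearly independent, let $f$ lie in their span, and let $\lambda\in\mathbb C$ and $\varepsilon\in(0,1)$. Then there are $n'>n$, linearly independent $\psi_1,\dots,\psi_{n'}\in\mathcal C$, and a schedule $M_N'\ge M_N$, such that:*

*(i) For some $\rho$ with $\mu(U_\rho)\le\varepsilon$ and all $j\le n$, the functions $\psi_j-\phi_j$ and $\mathcal A(\psi_j-\phi_j)$ vanish outside $U_\rho$, and the sum of their $L^p$ norms is at most $\varepsilon$.*

*(ii) With probability at least $1-\varepsilon$, there is $N\in(n,n']$ such that $\widehat{\mathbf G}_{NM_N'}$ is invertible and $\widehat{\mathcal A}_{NM_N'}$ has an eigenpair $(z,g)$ with $|z-\lambda|\le\varepsilon$ and $\|g-f\|_{\mathcal D}\le\varepsilon$.*

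*If $M_N/N\to\infty$, one can take $M_N'=M_N$.*

*Proof.* Define the $n\times n$ matrix $\mathbf H_{ji}=\langle(\mathcal A-\lambda)\phi_i,\phi_j\rangle$. It is singular for at most $n$ values of $\lambda$. After moving $\lambda$ by at most $\varepsilon/2$, we may assume that $\mathbf H$ is invertible, and it suffices to achieve $|z-\lambda|\le\varepsilon/2$. Let $\mathbf f$ be the coefficient vector of $f$, and put $\mathbf v=\mathbf H\mathbf f$.

Below, $C$ denotes constants that depend only on $\phi_1,\dots,\phi_n$, $f$ and $\lambda$. We fix $\tau\in(0,\varepsilon/4]$ sufficiently small in terms of these data and $\varepsilon$, as required in Step 4.

**Step 1: The dictionary.** Choose $\rho$ so that $\mu(U_\rho)\le\varepsilon$ and all $\phi_j,\mathcal A\phi_j$ vanish on $U_\rho$. Take $B$ and $\beta$ from Lemma 4.1, and set
$$M_N'=\max\{M_N,\lceil2N/\beta\rceil\},\qquad\Lambda=\log(6/\varepsilon).$$
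We have $2^k(M'_{2^k})^{-\theta}\ge\min\{2^kM_{2^k}^{-\theta},\beta/3\}$. By Cauchy's condensation test, $\sum_N(M_N')^{-\theta}=\infty$.

By the strong law of large numbers, we can choose $N_0>n$ so large that $\Lambda/M'_{N_0}\le\beta$ and the following event has probability at least $1-\varepsilon/6$.

* **(E1)** For every $M\ge M'_{N_0}$, at least $\beta M/2$ of the first $M$ samples lie in $B$, and the empirical Gram matrix of $\phi_1,\dots,\phi_n$ is invertible. Moreover, all $\langle\phi_i,\phi_j\rangle_M$ and $\langle\mathcal A\phi_i,\phi_j\rangle_M$ are within $\tau$ of their exact values.

Only indices $N\ge N_0$ will occur in (ii). If $M_N/N\to\infty$, we enlarge $N_0$ so that $M_N'=M_N$ for these indices, which gives the last assertion.

For $n'>N_0$, let $J=\{N_0,\dots,n'\}$ and $S=\sum_{N\in J}(M_N')^{-\theta}$. For $N\in J$, define
$$q_N=\frac\Lambda S\,(M_N')^{-1-\theta},\qquad a_N=\frac{M_N'\sqrt{q_N}}\tau=\frac1\tau\sqrt{\frac\Lambda S}\,(M_N')^{1/p}.$$
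For $n<l<N_0$, put $q_l=a_l=0$. These choices give
$$\sum_{N\in J}M_N'q_N=\Lambda,\qquad M_N'q_N\le\frac\Lambda S,\qquad\sum_{N\in J}q_N\le\beta,\qquad\Big\|\sum_{N\in J}a_N\mathbf 1_{E_N}\Big\|_p=\frac{\Lambda^{1/p}}\tau\sqrt{\frac\Lambda S} \tag{6}$$
for any disjoint sets $E_N$ of measure $q_N$.

Since $S\to\infty$ as $n'\to\infty$, we can fix $n'$ so large that $2\Lambda^2/S\le\varepsilon/6$ and that the bound in Lemma 4.1(a) guarantees
$$\|w\|_{\mathcal D}\le\tau,\qquad\|w\|_{\mathcal D}^2\le\tau\varepsilon/6,\qquad|\mathbf v|\,\big(\|w\|_p+\|\mathcal Aw\|_p\big)\le\varepsilon. \tag{7}$$

Choose distinct numbers $\lambda_l$, $n<l\le n'$, within $\tau$ of $\lambda$. Apply Lemma 4.1 with $\kappa=\varepsilon/(6M'_{n'})$, leaving $\sigma$ free until Step 5. Choose $\delta>0$ such that $\delta M_N'\|b_N\|_{\mathcal D}\le\tau a_N$ for all $N\in J$. Define
$$\psi_j=\phi_j+\overline{v_j}\,w\quad(j\le n),\qquad\psi_l=\delta b_l+s_l\quad(n<l\le n').$$
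Restricting a linear combination first to $B$ and then to $\mathbb X\setminus U_\rho$ shows that these functions are linearly independent. Statement (i) follows from (7). By Lemma 4.1(b) and the choice of $a_N$ and $\delta$,
$$\frac{M_N'}{a_N}\,\|\psi_N\|_{\mathcal D}\le(1+\sqrt2)\,\tau,\qquad N\in J. \tag{8}$$

**Step 2: A spike is hit.** Consider four further events.

* **(E2)** For some $N\in J$, one of the first $M_N'$ samples lies in $E_N$.
* **(E3)** For every $N\in J$, at most one of the first $M_N'$ samples lies in $E_N\cup E_N'$.
* **(E4)** For every $M$, $\langle w,w\rangle_M+\langle\mathcal Aw,\mathcal Aw\rangle_M\le\tau$.
* **(E5)** None of the first $M'_{n'}$ samples lies in $T$.

The sets $E_N$ are disjoint, so by (6) the event (E2) fails with probability
$$\prod_{m\ge1}\Big(1-\sum_{N\in J:\,M_N'\ge m}q_N\Big)\le e^{-\Lambda}=\frac\varepsilon6 .$$
The event (E3) fails with probability at most $\sum_{N\in J}\binom{M_N'}2(2q_N)^2\le2\Lambda^2/S\le\varepsilon/6$. The same bound holds for (E4), by (A.2) and (7), and for (E5), by the choice of $\kappa$.

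Hence (E1)–(E5) hold together with probability at least $1-5\varepsilon/6$, and they do not depend on $\sigma$. Fix an outcome in their intersection. Take the smallest $N$ as in (E2), and write $M=M_N'$. Exactly one of the first $M$ samples, say $x_*$, lies in $E_N$, and none lies in $E_N'$.

**Step 3: The Gram matrix is invertible.** For $k=N-n$, the determinant of the values of $b_{n+1},\dots,b_N$ at $k$ points of $B$ is a real-analytic function on $B^k$ that is not identically zero. Its zero set is therefore null. By (E1), at least $N$ of the first $M$ samples lie in $B$. So, almost surely, $b_{n+1},\dots,b_N$ are linearly independent on those samples.

Suppose that $\sum_{i\le N}c_i\psi_i$ vanishes at the first $M$ samples. On $B$ it equals $\delta\sum_{l>n}c_lb_l$, so $c_l=0$ for $l>n$. Then $\sum_{j\le n}c_j\phi_j$ vanishes at the samples outside $U_\rho$, and it vanishes identically on $U_\rho$. By (E1), all $c_j$ are zero. Thus $\widehat{\mathbf G}_{NM}$ is invertible.

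**Step 4: An exact eigenvector.** Let $\widetilde\psi_i=\psi_i$, except that in case (G) we put $\widetilde\psi_l=\delta b_l$ for $l>n$. Define the $N\times N$ matrix
$$\mathbf P(z)_{ji}=\langle\mathcal A\psi_i-z\widetilde\psi_i,\widetilde\psi_j\rangle_M .$$
In case (K), this is the matrix of the system (1). We compute three parts of it.

First, let $i,j\le n$. The functions $\phi_i,\mathcal A\phi_i$ vanish on $U_\rho$, and $w,\mathcal Aw$ vanish outside it. Therefore
$$\mathbf P(z)_{ji}=\langle(\mathcal A-z)\phi_i,\phi_j\rangle_M+\overline{v_i}\,v_j\,\langle(\mathcal A-z)w,w\rangle_M .$$
Let $\widehat{\mathbf H}$ denote this block at $z=\lambda_N$. By (E1) and (E4), $\|\widehat{\mathbf H}-\mathbf H\|\le C\tau$. For small $\tau$, it follows that $\widehat{\mathbf H}$ is invertible and $|\widehat{\mathbf H}^{-1}\mathbf v-\mathbf f|\le C\tau$.

Second, let $i\le n<j$. The function $\widetilde\psi_j$ vanishes outside $W\cup E_j'$, while $\psi_i$ and $\mathcal A\psi_i$ vanish on this set. Hence $\mathbf P(z)_{ji}=0$.

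Third, consider the last column at $z=\lambda_N$. Since no sample lies in $E_N'$, at the samples we have
$$\mathcal A\psi_N-\lambda_N\widetilde\psi_N=\delta(\mathcal A-\lambda_N)b_N+\mathcal As_N .$$
By Lemma 4.1(d), (e) and (E5), the first term has zero empirical inner product with every $\widetilde\psi_j$. The second term is nonzero only at the sample $x_*$, where it equals some $\omega\in\{-1,1\}$. At $x_*$, we have $\widetilde\psi_j=\overline{v_j}\,a_N$ for $j\le n$ and $\widetilde\psi_j=0$ for $j>n$. The last column of $\mathbf P(\lambda_N)$ is therefore $(\omega a_N/M)\,(\mathbf v,0,\dots,0)$.

These three facts show that $\mathbf P(\lambda_N)\mathbf g=0$ for
$$\mathbf g=\Big(\widehat{\mathbf H}^{-1}\mathbf v,\ 0,\dots,0,\ -\frac{\omega M}{a_N}\Big)\ne0 .$$
By (7) and (8), the function $g=\sum_ig_i\psi_i$ satisfies
$$\|g-f\|_{\mathcal D}\le C\,|\widehat{\mathbf H}^{-1}\mathbf v-\mathbf f|+C\|w\|_{\mathcal D}+\frac M{a_N}\|\psi_N\|_{\mathcal D}\le C\tau\le\frac\varepsilon2$$
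for small $\tau$. In case (K), $(\lambda_N,g)$ is the required eigenpair.

**Step 5: Case (G).** For $i,j>n$, Lemma 4.1(d), (e) and (E5) give $\mathbf P(z)_{ji}=(\lambda_i-z)\,\delta^2\langle b_i,b_j\rangle_M$. The matrix $\mathbf P(z)$ is block triangular by Step 4. By Step 3, its determinant is thus a nonzero constant times
$$\det\big[\mathbf P(z)_{ji}\big]_{i,j\le n}\ \prod_{l=n+1}^N(\lambda_l-z).$$
This has a simple zero at $\lambda_N$, because $\widehat{\mathbf H}$ is invertible and the $\lambda_l$ are distinct.

Write $\mathbf P(z)=\mathbf P_0-z\mathbf P_1$. The argument of Step 3 also shows that $\mathbf P_1$ is invertible. So $\lambda_N$ is a simple eigenvalue of $\mathbf P_1^{-1}\mathbf P_0$, with eigenvector $\mathbf g$.

For the fixed outcome, $\mathbf P_1$ does not depend on $\sigma$. The matrix $\mathbf P_0$ depends on $\sigma$ only through the signs of $\mathcal As_l$ at the samples, so it takes finitely many values. Since $|s_l|\le\sigma$, the matrix of $\widehat{\mathcal A}_{NM}$ equals $\mathbf P_1^{-1}\mathbf P_0+O(\sigma)$.

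Simple eigenpairs depend continuously on the matrix, and the norms $\|\psi_i\|_{\mathcal D}$ are bounded uniformly in $\sigma$. Hence, for all sufficiently small $\sigma$, the operator $\widehat{\mathcal A}_{NM}$ has an eigenvalue within $\tau$ of $\lambda_N$, with an eigenfunction within $\tau$ of $g$ in $\mathcal D$. This eigenpair meets the required tolerances.

This holds for almost every outcome in (E1)–(E5). A sufficiently small deterministic $\sigma$ therefore works outside a further event of probability at most $\varepsilon/6$, which proves (ii). ∎

### 4.3 The infinite dictionary

**Theorem 4.3 (Every pair is a limit).** *Let Assumption 2 hold, let $2\le p\le\infty$, and let the schedule satisfy $\sum_NM_N^{-\theta}=\infty$. Then there is an orthonormal basis $(\psi_n)\subset\mathcal D$ of $\mathcal F$ with the following properties.*

*(a) Its span is dense in $\mathcal D$. All $\psi_n$ and $\mathcal A\psi_n$ belong to $L^p(\mu)$ and are continuous almost everywhere.*

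*(b) Almost surely, for every $\lambda\in\mathbb C$ and every $f\in\mathcal D$ with $\|f\|_{\mathcal D}=1$, there is a sequence $(\lambda_i,f_i)$ following the schedule such that*
$$\lambda_i\to\lambda,\qquad\|f_i-f\|_{\mathcal D}\to0 ,$$
*and the corresponding empirical Gram matrices are invertible.*

*If $M_N/N\to\infty$, these eigenpairs can be taken from the operators $\widehat{\mathcal A}_{NM_N}$ themselves.*

*Proof.* Choose $(\zeta_k,u_k)\in\mathbb C\times(\mathcal C\setminus\{0\})$ such that every tail of this sequence is dense in $\mathbb C\times\mathcal D$. Start with the empty list and $\varepsilon_1=1/2$.

At step $k$, append $u_k$ to the current list unless it already lies in its span. Apply Proposition 4.2 with $f=u_k$, $\lambda=\zeta_k$ and $\varepsilon=\varepsilon_k$. This gives the next list $\psi_1^{(k)},\dots,\psi_{n_k}^{(k)}$. The event in part (ii) involves only the first $m_k$ samples, for some deterministic $m_k\ge1$. By linear independence, there is $R_k$ such that $\sum_j|c_j|\le R_k\|\sum_jc_j\psi_j^{(k)}\|_{\mathcal D}$ for all coefficients $c_j$. Set
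$$\varepsilon_{k+1}=\frac{\varepsilon_k}{4\max\{m_k,R_k\}},\qquad\text{so that}\qquad\sum_{k'>k}\varepsilon_{k'}\le\frac{\varepsilon_k}{\max\{m_k,R_k\}}. \tag{9}$$

By part (i), for each $j$ the functions $\psi_j^{(k)}$ and their images converge in $L^p$. Since $\mathcal A$ is closed, the limits are some $\psi_j\in\mathcal D$ and $\mathcal A\psi_j$. Outside the closed null set $\bigcap_\rho\overline{U_\rho}$, both sequences are locally eventually constant in $k$. The limits are therefore continuous almost everywhere.

By (9),
$$\Big\|\sum_{j\le n_k}c_j\big(\psi_j-\psi_j^{(k)}\big)\Big\|_{\mathcal D}\le\varepsilon_k\Big\|\sum_{j\le n_k}c_j\psi_j^{(k)}\Big\|_{\mathcal D}. \tag{10}$$
In particular, the $\psi_j$ are linearly independent.

All changes after step $k$ take place on a set of measure at most $\varepsilon_k/m_k$. With probability at least $1-\varepsilon_k$, the first $m_k$ samples avoid this set. The empirical matrices used at step $k$ are then the same for the final dictionary.

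Since $\sum_k\varepsilon_k<\infty$, the Borel–Cantelli lemma, part (ii) and (10) give the following, almost surely, for all large $k$. There are $N>n_{k-1}$ and $M\ge M_N$ such that $\widehat{\mathbf G}_{NM}$ is invertible and $\widehat{\mathcal A}_{NM}$ has an eigenpair $(z_k,g_k)$ with
$$|z_k-\zeta_k|\le\varepsilon_k,\qquad\|g_k-u_k\|_{\mathcal D}\le\varepsilon_k\,\big(2+\|u_k\|_{\mathcal D}\big).$$
If $M_N/N\to\infty$, we can take $M=M_N$.

Given $(\lambda,f)$, choose $k_i\to\infty$ with $(\zeta_{k_i},u_{k_i})\to(\lambda,f)$, and normalise $g_{k_i}$. This proves (b). It also shows that the span of the dictionary is dense in $\mathcal D$, and hence in $\mathcal F$.

Finally, apply the Gram–Schmidt process in $\mathcal F$. It preserves (a), the spaces $\mathcal F_N$ and the invertibility of $\widehat{\mathbf G}_{NM}$. It therefore preserves all the eigenpairs above. ∎

**Observation 2.** The limit $\lambda$ may lie arbitrarily far from the spectrum. This is not caused by non-normality, since in case (G) the generator is skew-adjoint whenever the flow preserves $\mu$. Nor is it caused by the pseudoinverse. The dictionary is tailored to the schedule, and the false eigenpairs appear along a random subsequence of dictionary sizes.

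**Corollary 4.4 (Sharp sampling condition).** *Let $(M_N)$ be a schedule. For each row of the table, it is reliable for all closed operators and dictionaries satisfying the hypotheses if and only if the stated condition holds.*

| Hypotheses | Condition |
|---|---|
| Assumption 1 with $2<p\le\infty$ | $\sum_NM_N^{-(1-2/p)}<\infty$ |
| Assumption 1 with $p=2$ | never satisfied |
| Assumptions 1–4 of [12], as in their Theorem 6.3 | $\sum_NM_N^{-1/2}<\infty$ |
| Assumptions 1–5 of [12] | $\sum_NM_N^{-1}<\infty$ |

*Proof.* The first two rows follow from Theorem 3.2 and from Theorem 4.3, applied to a pair with $\mathcal Af\ne\lambda f$.

Assumptions 1–4 of [12] require i.i.d. samples, linear independence, continuity almost everywhere of $\psi_n$ and $\mathcal A\psi_n$, and density in $\mathcal F$ and $\mathcal D$. They also require $\psi_i^2,\ \psi_j\mathcal A\psi_i\in\mathcal F$. These conditions imply our Assumption 1 with $p=4$. Conversely, the dictionary of Theorem 4.3 with $p=4$ satisfies them, by Hölder's inequality.

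Assumption 5 of [12] adds that each $\psi_n$ and $\mathcal A\psi_n$ is bounded. The same argument then applies with $p=\infty$. ∎

## 5 Conclusion

We have characterised the schedules that make weak spectral convergence hold almost surely for every closed operator and every nested $L^p$ dictionary with dense span. Under the hypotheses of [12, Theorem 6.3], $N^2\log^3N$ samples always suffice, whereas $N^2\log^2N$ can fail. For bounded dictionary functions, $N\log^2N$ samples always suffice, whereas $N\log N$ can fail. With square integrability alone, no schedule works for all dictionaries.

These are worst-case statements, and a particular dictionary may need fewer samples. We have not treated samples taken along a single trajectory or dictionaries learned from the same data.

## Appendix A: Probabilistic inequalities

*Doob's inequality* [9]. For centred i.i.d. square-integrable random vectors $\boldsymbol\xi_m$,
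$$\mathbb E\max_{M\le K}\Big|\sum_{m\le M}\boldsymbol\xi_m\Big|^2\le4K\,\mathbb E|\boldsymbol\xi_1|^2. \tag{A.1}$$

*The maximal ergodic inequality* [14]. For nonnegative i.i.d. random variables $X_m$ and $\tau>0$,
$$\mathbb P\Big[\sup_{M\ge1}\frac1M\sum_{m\le M}X_m>\tau\Big]\le\frac{\mathbb EX_1}\tau. \tag{A.2}$$

*The Efron–Stein inequality* [13]. If a function $X$ of $M$ independent variables changes by at most $c$ when one variable is changed, then
$$\operatorname{Var}X\le Mc^2. \tag{A.3}$$
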